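# Exact minimax risk and efficient adaptive estimation of a regression function and its derivatives in a periodic errors-in-variables model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the periodic model $Y=f(Z)+\xi$, $X=Z+W$, where $X,W,\xi$ are independent and $W$ has a known ordinary smooth density. The design density is continuous and positive. The noise $\xi$ is centred, has finite variance, and has a smooth density with regular tails, for instance normal, logistic or Student. We find the exact asymptotic minimax integrated squared risk for $f$ and its derivatives, over Sobolev neighbourhoods of Hölder continuous functions and over Sobolev balls of order above $1/2$. It is governed by an information operator built from the whole conditional law of $Y$. One estimator attains it without knowing the smoothness, the design density or the noise law. Around every nonconstant $f$, estimators linear in the responses lose a factor that is unbounded as the noise level decreases.

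## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where
$$Y=f(Z)+\xi,\qquad X=Z+W \pmod 1, \tag{1.1}$$
and $X,W,\xi$ are independent. The density $g$ of $W$ is known, and its Fourier coefficients decay like $|\ell|^{-\delta}$. The periodic function $f$, the density $\mu$ of $X$ and the law of $\xi$ are unknown. The target is $f^{(d)}$, $d\ge0$. This is a Berkson model. When $\mu$ is uniform, $Z$ is uniform and independent of $W$, so it is also a classical errors-in-variables model.

The usual approach estimates a conditional mean of $Y$ and deconvolves it. See [6, 10] for classical errors and [7, 15] for Berkson errors. Our starting point is Chesneau [5], who treats (1.1) with uniform design and noise of finite variance. His wavelet estimator has risk of order $(\ln n/n)^{2s/(2s+2\delta+2d+1)}$ when $f^{(d)}$ has smoothness $s$. He leaves open the lower bound for non-normal noise and the case of an unknown design.

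A more basic question is whether deconvolving the mean is the right way to use the data. Other features of the law of $Y$ given $X$ have served for identification and parametric estimation [17, 19], and likelihood-based splines perform well in simulations [2]. Exact nonparametric risks are known for Gaussian sequence models and linear inverse problems [4, 14], and for regression without covariate errors [9, 12]. To our knowledge, none is known for (1.1).

We obtain the exact risk under the assumptions of Section 2. It is simplest to describe for errors such as the wrapped Laplace law. Let $p$ be the density of $\xi$, and $q_f(x,\cdot)$ that of $Y$ given $X=x$. Around $f$, the minimax risk equals that of deconvolution in white noise with variance
$$V(f)=\int_0^1\frac{dx}{\mu(x)J_f(x)},\qquad J_f(x)=\int\frac{p'(y-f(x))^2}{q_f(x,y)}\,dy. \tag{1.2}$$
The numerator of $J_f$ comes from the error-free model, and the denominator from the contaminated one.

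Estimators linear in the responses cannot beat the value obtained by replacing $1/J_f(x)$ with $\operatorname{Var}(Y\mid X=x)$. When the scale $\sigma$ of $\xi$ tends to zero, the integral of this variance stays away from zero for nonconstant $f$. In contrast, $V(f)=O(\sigma^2)$, and even $V(f)=o(\sigma^2)$ when the level sets of $f$ are null. Thus the scatter that $W$ creates in the responses does not limit the attainable accuracy.

The estimator deconvolves many transforms $e^{itY}$ and combines them into control variates. The lower bound must handle the nonlinearity of the model, which moves high frequencies of $f$ to low frequencies, where $g$ does not damp them. We show that the part so moved has negligible metric entropy. As a result, no condition links $s$ to $\delta$.

Section 2 lists the assumptions and Section 3 defines the benchmark risk. Section 4 builds the estimator, Section 5 states the theorems, and Section 6 proves them.

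## 2 Assumptions and notations

Let $\mathbb T=\mathbb R/\mathbb Z$, $e_\ell(x)=e^{2i\pi\ell x}$ and $\langle\ell\rangle=(1+\ell^2)^{1/2}$. The inner product and norm of $L^2(\mathbb T)$ are $(\cdot,\cdot)$ and $\|\cdot\|$. We put $\theta_\ell(h)=(h,e_\ell)$ and $\gamma_\ell=\theta_\ell(g)$. For $0<\alpha<1$, $\|h\|_{C^\alpha}$ is the Hölder norm, including the supremum norm. The law of $(X,Y)$ is $P_f$.

**(A1)** For some $\delta>1$ and $c_g,C_g>0$, we have $c_g\le|\gamma_\ell|\langle\ell\rangle^\delta\le C_g$ for all $\ell\in\mathbb Z$.

**(A2)** The density $\mu$ is continuous and positive on $\mathbb T$, $E\xi=0$ and $0<E\xi^2<\infty$.

**(A3)** The noise has a positive $C^\infty$ density $p$. For all $k$ and $B$, the function
$$\rho_{k,B}(y)=\max_{0\le j\le k}\ \sup_{|a|,|b|\le B}\frac{|p^{(j)}(y+a)|}{p(y+b)}$$
has finite moments of every order under $p$.

Assumption (A1) is that of [5]. Assumption (A3) holds for normal laws and their finite mixtures, where $\rho_{k,B}(y)\le Ce^{C|y|}$. It also holds for logistic and Student laws, where $\rho_{k,B}$ is bounded.

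Let $G$ be convolution with $g$, and $M_a$ multiplication by $a$. We factor $G=UD$, where $D$ and $U$ multiply the $\ell$-th Fourier coefficient by $\langle\ell\rangle^{-\delta}$ and $\gamma_\ell\langle\ell\rangle^\delta$ respectively. By (A1), $U$ and $U^{-1}$ are bounded. With this notation,
$$q_f(x,y)=G[p(y-f)](x).$$

## 3 Information operator and Sobolev balls

### 3.1 The information operator

For continuous $f$, define $S_f:L^2(\mathbb T)\to L^2(P_f)$ by
$$(S_fh)(x,y)=-\frac{U[p'(y-f)h](x)}{q_f(x,y)},$$
and set
$$I_f=S_f^*S_f,\qquad v_\ell(f)=(I_f^{-1}e_\ell,e_\ell). \tag{3.1}$$
By Proposition 6.1, $I_f$ is bounded and invertible. Hence $v(f)=(v_\ell(f))_\ell$ is bounded away from zero and infinity.

For linear estimators, the corresponding objects involve $\varsigma_f(x)=\operatorname{Var}_f(Y\mid X=x)$:
$$\bar I_f=U^*M_{\mu/\varsigma_f}U,\qquad \bar v_\ell(f)=(\bar I_f^{-1}e_\ell,e_\ell)=\frac1{|\gamma_\ell|^2\langle\ell\rangle^{2\delta}}\int_0^1\frac{\varsigma_f}{\mu}. \tag{3.2}$$

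### 3.2 Sobolev balls

Fix an integer $d\ge0$ and numbers $s>0$, $Q>0$ and $0<\alpha<\min(1,s+d)$. Put
$$N(h)=\sum_\ell|2\pi\ell|^{2s+2d}|\theta_\ell(h)|^2,\qquad \beta=2\delta+2d+1,\qquad \varphi_n=n^{-2s/(2s+\beta)}.$$
A *centre* is a real function $f_0$ with $N(f_0)+\|f_0\|_{C^\alpha}<\infty$. Its neighbourhoods are
$$\mathcal W_n(f_0,Q)=\{f_0+h:\ N(h)\le Q,\ \|h\|_{C^\alpha}\le1/\ln n\}.$$

Let $v$ be an even sequence bounded away from zero and infinity, and put $\sigma_\ell^2=v_\ell\langle\ell\rangle^{2\delta}/n$. Define $m>1$ and the Pinsker weights by
$$\sum_{\ell\ne0}|2\pi\ell|^{2s+2d}\sigma_\ell^2\,(|m/\ell|^s-1)_+=Q,\qquad \lambda_\ell=(1-|\ell/m|^s)_+. \tag{3.3}$$
The Pinsker value is
$$R_n(v,Q)=\sum_{\ell\ne0}(2\pi\ell)^{2d}\lambda_\ell\sigma_\ell^2=\frac{Q}{(2\pi m)^{2s}}+\sum_{\ell\ne0}(2\pi\ell)^{2d}\lambda_\ell^2\sigma_\ell^2, \tag{3.4}$$
with $R_n(v,0)=0$. It is the minimax risk of linear filters in the sequence model with variances $\sigma_\ell^2$ [14], so it increases with $v$ and $Q$. Also $R_n(cv,cQ)=cR_n(v,Q)$. Comparing sums with integrals gives, for large $n$,
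$$m\asymp(Qn)^{1/(2s+\beta)},\qquad R_n(v,Q)\asymp m^\beta/n\asymp Q^{\beta/(2s+\beta)}\varphi_n. \tag{3.5}$$

## 4 Estimator

**Coefficient estimators.** The first $\lfloor n/\ln n\rfloor$ observations form an auxiliary sample, and the others form the main sample. Divide $\mathbb T$ into $\lfloor n^{9/10}\rfloor$ equal bins. For a main observation $k$, let $w_k$ be the bin length divided by the number of main design points in its bin. For a transform $\psi$, put
$$T_\ell[\psi]=\frac1{\gamma_\ell}\sum_{k\text{ main}}w_k\,\psi(Y_k)\,e_{-\ell}(X_k).$$
This estimates $\theta_\ell(\psi^\circ(f))$, where $\psi^\circ(a)=E\psi(a+\xi)$. Define $T'_\ell[\psi]$ in the same way from the auxiliary sample.

Let $\Lambda=\lfloor\exp\sqrt{\ln n}\rfloor$, $K=\lfloor\ln\ln n\rfloor$ and $\mathcal T=2^{-K}\mathbb Z\cap[-K,K]$. We use
$$\psi_t(y)=e^{ity},\qquad \psi_*(y)=\Lambda\sin(y/\Lambda),\qquad \psi_\flat(y)=y\,1_{\{|y|\le\sqrt n\}}.$$
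The functions $u_t=\psi_t^\circ(f)$ and $\chi_t(x)=E(e^{itY}\mid X=x)=Gu_t(x)$ are estimated by
$$\hat u_t=\sum_{|j|\le\Lambda}T'_j[\psi_t]e_j,\qquad \hat\chi_t=\sum_{|j|\le n^{1/4}}\gamma_jT'_j[\psi_t]e_j.$$

**Control variates.** Whatever the noise law, $u_t$ is a constant multiple of $e^{itf}$. Its high frequencies are therefore close to those of $it\,\hat u_tf$. This is a form of Bony's paralinearization [3]. Thus
$$\Delta_{t,\ell}=T_\ell[\psi_t]-it\sum_{|j|\le\Lambda}\theta_j(\hat u_t)\,T_{\ell-j}[\psi_*]$$
is nearly centred for large $|\ell|$. For complex weights with $|c_{t,j}|\le K$, let
$$\tilde\theta_\ell(c)=T_\ell[\psi_*]+\sum_{t\in\mathcal T,\ |j|\le K}c_{t,j}\Delta_{t,\ell+j}=\sum_{k\text{ main}}w_k\sum_t a_{t,\ell}(X_k)e^{itY_k}. \tag{4.1}$$
In the last expression, $t$ runs over $\mathcal T\cup\{\pm1/\Lambda\}$, and the $a_{t,\ell}$ are the trigonometric polynomials obtained by collecting terms.

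Let $\mathcal G$ be generated by the auxiliary sample and all design points. The variance of (4.1) given $\mathcal G$ is
$$V_\ell(c)=\sum_{k\text{ main}}w_k^2\sum_{t,t'}\big[a_{t,\ell}\overline{a_{t',\ell}}\,(\chi_{t-t'}-\chi_t\overline{\chi_{t'}})\big](X_k).$$
Replace $\chi$ by $\hat\chi$ to get $\hat V_\ell(c)$, and take a measurable minimizer $c_\ell$. We write $\tilde\theta_\ell,V_\ell,\hat V_\ell$ for the values at $c_\ell$. In parametric models, reaching efficiency through a grid of characteristic function values goes back to [11].

**Block shrinkage.** We use a blockwise Stein rule, as in [4]. The blocks are the nonempty sets
$$\mathcal B=\{\ell:\ (1+1/\ln n)^j\le|\ell|<(1+1/\ln n)^{j+1}\},\qquad j\ge0,\quad(1+1/\ln n)^j\le n^{1/3}.$$
Put
$$E_{\mathcal B}=\sum_{\mathcal B}|\tilde\theta_\ell|^2,\qquad \hat V_{\mathcal B}=\Big(\sum_{\mathcal B}\hat V_\ell\Big)_+,\qquad s_{\mathcal B}=\sum_{\mathcal B}\langle\ell\rangle^{2\delta}/n.$$
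For $\ell\in\mathcal B$, let $\check\theta_\ell=(1-\hat V_{\mathcal B}/E_{\mathcal B})\tilde\theta_\ell$ if $E_{\mathcal B}-\hat V_{\mathcal B}\ge s_{\mathcal B}/\ln n$, and $\check\theta_\ell=0$ otherwise.

**Final estimator.** The control variates are biased at low frequencies. We guard against this with truncated responses, in the spirit of [5, 8]. Let $\hat\theta_\ell$ be the projection of $\check\theta_\ell$ on the disc with centre $T_\ell[\psi_\flat]$ and radius $\langle\ell\rangle^\delta(\ln n)^3/\sqrt n$. Set $\hat\theta_0=T_0[\psi_\flat]$, and $\hat\theta_\ell=0$ beyond the last block. Then
$$\hat f=\operatorname{Re}\sum_\ell\hat\theta_\ell e_\ell. \tag{4.2}$$
Apart from the data, $\hat f$ depends only on $g$.

## 5 Results

**Theorem 5.1.** *Assume (A1)–(A3), and let $f_0$ be a centre. For every $\varepsilon>0$,*
$$\inf_{\tilde f}\ \sup_{f\in\mathcal W_n(f_0,Q)}P_f^{\otimes n}\Big(\|\tilde f-f^{(d)}\|^2\ge(1-\varepsilon)R_n(v(f_0),Q)\Big)\longrightarrow1.$$
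*The infimum is over all estimators, including those that use $p,\mu,f_0,s$ and $Q$.*

**Theorem 5.2.** *Assume (A1)–(A3), and let $f_0$ be a centre. The estimator (4.2) satisfies*
$$\sup_{f\in\mathcal W_n(f_0,Q)}E_f\|\hat f^{(d)}-f^{(d)}\|^2\le(1+o(1))\,R_n(v(f_0),Q).$$
*Under (A1) and (A2) alone, the bound holds with $\bar v(f_0)$ in place of $v(f_0)$.*

Under (A1)–(A3), the local minimax risk is therefore $(1+o(1))R_n(v(f_0),Q)$. Not knowing the noise law, the design or the smoothness costs nothing asymptotically. The next theorem gives the global risk.

**Theorem 5.3.** *Assume (A1)–(A3) and $s+d>1/2$. For $B_0>0$, let $\mathcal W=\{f:N(f)\le Q,\ |\theta_0(f)|\le B_0\}$. Then*
$$\inf_{\tilde f}\sup_{f\in\mathcal W}E_f\|\tilde f-f^{(d)}\|^2\ \sim\ \sup_{f\in\mathcal W}E_f\|\hat f^{(d)}-f^{(d)}\|^2\ \sim\ \sup_{f\in\mathcal W}R_n\big(v(f),Q-N(f)\big).$$

Call an estimator *linear* if it is affine in $Y_1,\dots,Y_n$, with coefficients that may depend on the design points. This covers deconvolution kernel and series estimators whose tuning does not use the responses.

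**Theorem 5.4.** *Assume (A1) and (A2), and let $f_0$ be a centre.*

*(i) The minimax risk of linear estimators over $\mathcal W_n(f_0,Q)$ is at least $(1-o(1))R_n(\bar v(f_0),Q)$.*

*(ii) Assume (A3), and that $\gamma_\ell(2\pi\ell)^\delta$ has a limit, of modulus $a_g$, as $\ell\to+\infty$. With $V$ as in (1.2),*
$$R_n(v(f_0),Q)\sim\frac1\beta\big((2s+\beta)Q\big)^{\frac{\beta}{2s+\beta}}\left(\frac{s\,V(f_0)}{\pi(s+\beta)\,a_g^2\,n}\right)^{\frac{2s}{2s+\beta}}.$$
*The same formula holds for $\bar v(f_0)$, with $\bar V(f_0)=\int\varsigma_{f_0}/\mu\ge V(f_0)$. The inequality is strict if $f_0$ is not constant and $p'$ has exactly one zero.*

*(iii) Let $\xi=\sigma\xi_0$, where $\xi_0$ satisfies (A3). Then $\sup_\ell v_\ell(f_0)\le C\sigma^2$, with $C$ independent of $f_0$ and $\sigma$. If all level sets of $f_0$ are Lebesgue null, then $\sup_\ell v_\ell(f_0)=o(\sigma^2)$ as $\sigma\to0$. If $f_0$ is not constant, then $\inf_{\ell,\sigma}\bar v_\ell(f_0)>0$.*

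Part (ii) covers wrapped Laplace errors and wrapped gamma errors of shape above one. With these errors and normal noise, linear estimators are inefficient around every nonconstant centre.

By (iii), around a nonconstant centre, the upper limit in $n$ of the ratio of the minimax risk to the linear minimax risk is $O(\sigma^{4s/(2s+\beta)})$. Also, observing $f*g$ in white noise of level $\sigma/\sqrt n$ corresponds to $v_\ell\asymp\sigma^2$. For small $\sigma$ and centres with null level sets, random displacement of the covariate therefore permits *more* accurate estimation than deterministic blurring by the same kernel.

**Conclusion and perspectives.** Under (A1)–(A3), the accuracy attainable in (1.1) is set by $I_f$, and it can be reached adaptively. Our results are asymptotic and concern Sobolev balls only. Natural next questions are the exact risk over the other Besov balls of [5], and the exact risk for noise of finite smoothness, such as Laplace noise, which Theorem 5.1 does not cover.

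## 6 Proofs

The positive constants $c,C$ do not depend on $n$. Their values may change between occurrences. We fix a bound $B$ on the regression functions involved and write $\rho=\rho_{2,B}$. Under (A3),
$$p/\rho\le q_f\le\rho p,\qquad |p^{(j)}(y-a)|\le\rho(y)p(y)\quad(j\le2,\ |a|\le B). \tag{6.1}$$

### 6.1 Auxiliary results

We use two known inequalities for vectors in a Euclidean space.

**Lemma 6.1** (Talagrand [18]). *Let $\nu_k$ be independent centred vectors with $|\nu_k|\le b$ and $\sum_kE(\nu_k,a)^2\le w$ for all unit vectors $a$. Put $S=|\sum_k\nu_k|$. For a universal $C$ and all $x\ge1$, with probability at least $1-Ce^{-x}$,*
$$|S-ES|\le C\big(\sqrt{(w+bES)x}+bx\big).$$

**Lemma 6.2** (Anderson [1], with Laurent and Massart [13, Lemma 1]). *Let $\nu$ be Gaussian with covariance $\Sigma\ne0$. For every $a$ and $0<\varepsilon<1$,*
$$P\big(|\nu-a|^2\le(1-\varepsilon)\operatorname{tr}\Sigma\big)\le\exp\big(-\varepsilon^2\operatorname{tr}\Sigma/(4\|\Sigma\|)\big).$$

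A bounded operator is *banded* if its matrix in the basis $(e_\ell)$ has finitely many nonzero diagonals. The norm closure $\mathcal A$ of the banded operators is a unital $C^*$-algebra; see [16]. It is therefore closed under inverses and positive square roots. It contains $U$, and $M_a$ for continuous $a$.

**Proposition 6.1.** *Under (A1)–(A3), $f\mapsto I_f$ is continuous from $C(\mathbb T)$ to $\mathcal A$, and*
$$(I_fh,h)\ge c_g^2\,(\min\mu)\,\frac{\int p'^2}{\sup q_f}\,\|h\|^2. \tag{6.2}$$

**Proof of Proposition 6.1.** We have
$$I_f=\int M_{p'(y-f)}\,U^*M_{\mu/q_f(\cdot,y)}\,U\,M_{p'(y-f)}\,dy. \tag{6.3}$$
The integrand lies in $\mathcal A$, is norm continuous in $(y,f)$, and has norm at most $C\rho^3p$. Dominated convergence gives the first claim.

For (6.2), bound $\mu/q_f$ below by $\min\mu/\sup q_f$, use $\|Ua\|\ge c_g\|a\|$, and integrate in $y$. Note that $\sup q_f\le\|p\|_\infty\le\int|p'|<\infty$. ∎

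The next two propositions prepare the lower bounds.

**Proposition 6.2.** *Let $I\in\mathcal A$ be positive and invertible, and preserve real functions. Put $v_\ell=(I^{-1}e_\ell,e_\ell)$, define $m$ by (3.3), and fix $0<\varepsilon<1/4$. Let $H$ be the space of real trigonometric polynomials with frequencies $\varepsilon m\le|\ell|\le m$. There are a linear map $\zeta\mapsto h_\zeta$ and a symmetric operator $\Gamma$ on $H$, with $\|\Gamma\|\le C$, such that:*

*(a) $n\|Dh_\zeta\|^2\le C\|\zeta\|^2$ and $n(IDh_\zeta,Dh_\zeta)=\|\Gamma\zeta\|^2+o(\|\zeta\|^2)$, uniformly in $\zeta$.*

*(b) The standard Gaussian measure of*
$$\mathcal K=\{\zeta\in H:\ \|\zeta\|^2\le3m,\ N(h_\zeta)\le Q,\ \|h_\zeta\|_\infty\le m^{-s-d}\ln n\}$$
*tends to one. For large $n$, $\|h_\zeta\|_{C^\alpha}\le1/\ln n$ on $\mathcal K$.*

*(c) If $\zeta$ has covariance $(1+\Gamma^2)^{-1}$, the covariance $\Sigma$ of $h_\zeta^{(d)}$ satisfies, for large $n$,*
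$$\operatorname{tr}\Sigma\ge(1-C_0\varepsilon)R_n(v,Q),\qquad\|\Sigma\|\le C\varphi_n/m,$$
*where $C_0$ does not depend on $\varepsilon$.*

**Proof of Proposition 6.2.** Choose a continuous $r\ge0$, supported in $[\varepsilon,1]$, with $r(x)^2\le(1-\varepsilon)(x^{-s}-1)$ there and equality on $[2\varepsilon,1]$. Let $\Gamma$ be the Fourier multiplier $r(|\ell|/m)$, let $\Pi$ project on the frequencies of $H$, and set
$$h_\zeta=n^{-1/2}D^{-1}\Pi I^{-1/2}\Gamma\zeta.$$
By uniform continuity of $r$, $\|\Gamma A-A\Gamma\|\to0$ for banded $A$, hence for every $A\in\mathcal A$. Since $\Pi\Gamma=\Gamma$, it follows that $\Pi I^{-1/2}\Gamma=I^{-1/2}\Gamma+o(1)$ in norm. This proves (a).

For standard Gaussian $\zeta$, the same commutation gives
$$E|\theta_\ell(h_\zeta)|^2=\sigma_\ell^2\big(r(|\ell|/m)^2+o(1)\big),$$
uniformly over the frequencies of $H$. By (3.3), $EN(h_\zeta)\le(1-\varepsilon)Q+o(1)$. The quadratic form $N(h_\zeta)$ has at most $2m$ eigenvalues, all $O(1/m)$, so its variance tends to zero.

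Next, $\operatorname{Var}h_\zeta(x)\le Cm^{2\delta+1}/n\le Cm^{-2s-2d}$. A Gaussian union bound over $Cm$ equally spaced points, together with $\|h'\|_\infty\le2\pi m\|h\|_\infty$ on $H$, controls $\|h_\zeta\|_\infty$. Finally, $\dim H\le 2m$, $\|h\|_{C^\alpha}\le Cm^\alpha\|h\|_\infty$ on $H$, and $\alpha<s+d$. This proves (b).

With covariance $(1+\Gamma^2)^{-1}$, the factor $r^2$ above becomes $r^2/(1+r^2)$. This is at least $(1-\varepsilon)\lambda_\ell$ when $|\ell|\ge2\varepsilon m$. Lower frequencies contribute $O(\varepsilon^\beta\varphi_n)$ to (3.4). This gives the trace bound, and the norm bound follows from (a). ∎

**Proposition 6.3.** *Assume (A1)–(A3), and take $I=I_{f_0}$ above. There are a set $\mathcal Y\subset\mathbb R$, a family of $e^{o(m)}$ positive measures $\mathbb Q_j$ on $\mathbb T\times\mathcal Y$, and functions $t_{j,\zeta}$ linear in $\zeta\in H$, with the following properties.*

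*(a) Each $\mathbb Q_j$ has mass $1+O(n^{-2})$. For fixed $A$, uniformly in $j$ and $\|\zeta\|\le A\sqrt m$,*
$$\sup|t_{j,\zeta}|=o(1),\qquad\int t_{j,\zeta}\,d\mathbb Q_j=O(n^{-2}),\qquad n\int t_{j,\zeta}^2\,d\mathbb Q_j=\|\Gamma\zeta\|^2+o(\|\zeta\|^2).$$

*(b) Uniformly in $\zeta\in\mathcal K$, the law $P_{f_0+h_\zeta}$ gives mass $1-O(n^{-2})$ to $\mathbb T\times\mathcal Y$. For a measurable label $j=j(\zeta)$, its density there with respect to $\mathbb Q_j$ is $1+t_{j,\zeta}+z_\zeta$, where*
$$\sup|z_\zeta|=o(1),\qquad n\int z_\zeta^2\,d\mathbb Q_j=o(m).$$

**Proof of Proposition 6.3.** Write $h=h_\zeta$, $f=f_0+h$ and $q_0=q_{f_0}$. Let $\kappa=\alpha/(4\delta)$, and let $\Pi_0$ project on the frequencies $|\ell|\le m^{1-\kappa}$. Let $a_y$ be the Fejér mean of degree $\lfloor\sqrt m\rfloor$ of $p'(y-f_0)$. Then
$$\|a_y\|_\infty\le\rho p,\qquad\|a_y-p'(y-f_0)\|_\infty\le Cm^{-\alpha/2}\rho p.$$
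Put $F_y=p(y-f)-p(y-f_0)$. For large $n$, $\Pi_0(a_yh)=0$, so
$$q_f=q_0+L_\zeta+\Phi_\zeta+\mathcal E_\zeta,$$
where
$$L_\zeta=\Pi_0GF_y,\qquad\Phi_\zeta=-G[a_yh],\qquad\mathcal E_\zeta=(1-\Pi_0)G[F_y+a_yh].$$

*The remainder.* For $\zeta\in\mathcal K$, Taylor's formula gives $|F_y+a_yh|\le Cm^{-\alpha/2}\rho p\,|h|$. Also $\|(1-\Pi_0)G\|\le Cm^{-\delta+\alpha/4}$ and $\|h\|^2\le Cm^{2\delta+1}/n$. Hence
$$n\iint\mathcal E_\zeta^2/q_0\le Cm^{1-\alpha/2}. \tag{6.4}$$

*The linear term.* For $|j|\le\sqrt m$, we have $\|D[e_jh]-e_jDh\|\le Cm^{-1/2}\|Dh\|$. Moreover, $\sum_j|\theta_j(a_y)|\le Cm^{1/4}\rho p$. Therefore
$$\|D[a_yh]-p'(y-f_0)Dh\|\le C(m^{-1/4}+m^{-\alpha/2})\,\rho p\,\|Dh\|.$$
By the definition of $I_{f_0}$ and Proposition 6.2(a),
$$n\iint\Phi_\zeta^2\,\mu/q_0=\|\Gamma\zeta\|^2+o(\|\zeta\|^2),\qquad\|\Phi_\zeta(\cdot,y)\|\le C\rho p\,\|\zeta\|/\sqrt n. \tag{6.5}$$
The function $\Phi_\zeta(\cdot,y)$ has degree at most $2m$, and $m^3\le Cn$. Thus $|\Phi_\zeta|\le Cm^{-1/2}\rho p$ when $\|\zeta\|\le A\sqrt m$.

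*The low frequencies.* The term $L_\zeta$ need not be small on the scale of (6.4). We cover its possible values by a net, an idea familiar from [20].

By (A3), all derivatives of $a\mapsto p(\cdot-a)\in L^2(dy/p)$ are bounded on $[-B,B]$. Use Taylor expansions of a large fixed order on a grid of mesh $m^{-\kappa/2}$. They place this whole curve within $n^{-2}$ of a linear space of dimension $Cm^{\kappa/2}$.

The operator $\Pi_0G$ has norm at most one and rank at most $3m^{1-\kappa}$. So $\{L_\zeta:\zeta\in\mathcal K\}$ is a bounded subset of $L^2(dx\,dy/p)$ lying within $2n^{-2}$ of a space of dimension $Cm^{1-\kappa/2}$. It therefore contains a $1/n$-net $(L_j)$ of cardinality at most
$$\exp(Cm^{1-\kappa/2}\ln n)=e^{o(m)}.$$
Let $j(\zeta)$ be the first index of a nearest net point.

*The measures.* Put $\mathcal Y=\{\rho\le m^{\alpha/8}\}$ and, on $\mathbb T\times\mathcal Y$,
$$d\mathbb Q_j=\mu\,(q_0+L_j)\,dx\,dy,\qquad t_{j,\zeta}=\frac{\Phi_\zeta}{q_0+L_j},\qquad z_\zeta=\frac{L_\zeta-L_{j(\zeta)}+\mathcal E_\zeta}{q_0+L_{j(\zeta)}}.$$
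The norm of $\Pi_0$ on $L^\infty$ is $O(\ln m)$. Hence $q_f-q_0$, $L_j$ and $\Phi_\zeta$ are all bounded by $Cm^{-\alpha/2}\rho p$, and so are uniformly $o(q_0)$ on $\mathcal Y$. Each of them integrates to zero over $y\in\mathbb R$. By (A3), $\int_{\mathcal Y^c}\rho^3p$ decreases faster than every power of $n$.

These facts and (6.5) give (a), the mass bound in (b), and $\sup|z_\zeta|=o(1)$. By (6.4),
$$n\int z_\zeta^2\,d\mathbb Q_j\le Cm^{\alpha/8}/n+Cm^{1-\alpha/2}=o(m).\qquad∎$$

We turn to the estimator. In the next three propositions, (A1) and (A2) hold, $n$ may run through a subsequence, and $f=f_n$ satisfies
$$\sup_n\|f_n\|_{C^\alpha}<\infty,\qquad\|f_n-f_0\|_\infty\to0,\qquad\limsup N(f_n-f_0)\le Q. \tag{6.6}$$
The sequence $v$ is either $\bar v(f_0)$ or, under (A3), $v(f_0)$. Put $L_*=m/(\ln n)^3$. An event is *overwhelming* if its complement has probability $O(n^{-A})$ for every $A$.

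**Proposition 6.4.** *On an overwhelming event $\Omega_n\in\mathcal G$, $nw_k\mu(X_k)\to1$ uniformly in $k$. On the same event, for all $t$ used in Section 4,*
$$\|\hat u_t-u_t\|_\infty\le\Lambda^{-\alpha/2},\qquad\|\hat\chi_t-\chi_t\|_\infty\le n^{-1/9}, \tag{6.7}$$
*and, for all transforms used and all $|\ell|\le3n^{1/3}$,*
$$\big|E(T_\ell[\psi]\mid\mathcal G)-\theta_\ell(\psi^\circ(f))\big|\le C\langle\ell\rangle^\delta n^{-17/30}. \tag{6.8}$$
*With overwhelming probability, $|T_\ell[\psi_\flat]-\theta_\ell(f)|\le\langle\ell\rangle^\delta(\ln n)^3/\sqrt n$ for all these $\ell$.*

**Proof of Proposition 6.4.** By Bernstein's inequality, with overwhelming probability all bin counts in both samples are $1+o(1)$ times their means. This gives the claim on $w_k$, and the auxiliary weights are $O(\ln n/n)$. As no bin is empty,
$$\Big|\sum_kw_kF(X_k)-\int F\Big|\le2n^{-9/10}\int|F'| \tag{6.9}$$
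for absolutely continuous $F$, in either sample.

The functions $\psi^\circ(f)$ are uniformly bounded. Since $\delta>1$, the derivatives of $G[\psi^\circ(f)]$ are bounded in $L^2$. Taking $F=e_{-\ell}G[\psi^\circ(f)]$ in (6.9) gives (6.8).

The Fourier truncation errors of $u_t$ and $\chi_t$ in supremum norm are at most $CK\Lambda^{-\alpha}\ln\Lambda$ and $Cn^{-1/8}$. By (6.9) and Bernstein's inequality, the error of each $\gamma_jT'_j[\psi_t]$ is at most $n^{-1/2+o(1)}$ with overwhelming probability. This gives (6.7).

Finally, $|\psi_\flat^\circ(f)-f|\le C/\sqrt n$ by the second moment assumption. The summands of $\gamma_\ell T_\ell[\psi_\flat]$ are bounded by $C/\sqrt n$ and have total conditional variance at most $C/n$. Bernstein's inequality gives the last claim. ∎

On $\Omega_n$, uniformly in $c$, the polynomial $a_{t,\ell}$ has its frequencies within $\Lambda+K$ of $-\ell$, and its coefficients are at most $n^{o(1)}\langle\ell\rangle^\delta$. By (6.7),
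$$|\hat V_\ell(c)-V_\ell(c)|\le n^{-1/10}\langle\ell\rangle^{2\delta}/n. \tag{6.10}$$

Put $r_*=\psi_*^\circ(f)-f$ and $r_t=u_t-it\,\hat u_t\psi_*^\circ(f)$. With $c=c_\ell$, define
$$b_\ell=\theta_\ell(r_*)+\sum_{t,j}c_{t,j}\theta_{\ell+j}(r_t).$$
Then (6.8) gives
$$E(\tilde\theta_\ell\mid\mathcal G)=\theta_\ell(f)+b_\ell+O\big(n^{-1/20}\langle\ell\rangle^\delta/\sqrt n\big). \tag{6.11}$$

**Proposition 6.5.** *Uniformly on $\Omega_n$, we have $\sum_{L_*\le|\ell|\le2n^{1/3}}\ell^{2d}|b_\ell|^2=o(\varphi_n)$.*

**Proof of Proposition 6.5.** Let $L_*/2\le L\le n$ and $L'=\lfloor L/(\ln n)^2\rfloor$. Let $f^\sharp$ be the de la Vallée Poussin mean of $f$ that preserves the frequencies up to $L'$ and has degree at most $2L'$. Then
$$\|f^\sharp\|_\infty\le3B,\qquad\|f-f^\sharp\|_\infty\le CL'^{-\alpha},\qquad\|f-f^\sharp\|\le CL'^{-s-d}.$$
Each of $r_*,r_t$ has the form $F(z,f(z))$, with
$$F(z,a)=\psi_*^\circ(a)-a\qquad\text{or}\qquad F(z,a)=\psi_t^\circ(a)-it\,\hat u_t(z)\psi_*^\circ(a).$$
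We have $(\psi_t^\circ)'=it\psi_t^\circ$ and $|(\psi_*^\circ)'(a)-1|\le E(a+\xi)^2/(2\Lambda^2)$. With (6.7), this gives $|\partial_aF(z,a)|\le CK\Lambda^{-\alpha/2}$ for $a$ between $f(z)$ and $f^\sharp(z)$. Thus
$$\|F(\cdot,f)-F(\cdot,f^\sharp)\|\le CK\Lambda^{-\alpha/2}L'^{-s-d}.$$

On the strip $|\operatorname{Im}z|\le1/L'$, the polynomials $f^\sharp$ and $\hat u_t$ are bounded by a constant. The entire periodic function $F(z,f^\sharp(z))$ is therefore bounded by $n$ there, and its $\ell$-th coefficient is at most $ne^{-2\pi|\ell|/L'}$. The sum of these bounds over $|\ell|\ge L$ is smaller than every power of $n$. Consequently,
$$\sum_{|\ell|\ge L}|\theta_\ell(F(\cdot,f))|^2\le\Lambda^{-\alpha/2}L^{-2s-2d}.$$

The number and the size of the weights $c_{t,j}$ are bounded by a power of $\ln n$. Summing over dyadic $L$, we bound the sum in the statement by $(\ln n)^C\Lambda^{-\alpha/2}m^{-2s}=o(\varphi_n)$. ∎

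**Proposition 6.6.** *Uniformly on $\Omega_n$ and for $L_*\le|\ell|\le2n^{1/3}$, we have $V_\ell\le(1+o(1))\sigma_\ell^2$.*

**Proof of Proposition 6.6.** By (6.10), it suffices to exhibit one suitable $c$. For $v=\bar v(f_0)$, take $c=0$. Since $\psi_*$ is 1-Lipschitz, $\operatorname{Var}(\psi_*(Y)\mid X)\le\varsigma_f(X)$. The claim follows from Proposition 6.4, because $\varsigma_f\to\varsigma_{f_0}$ uniformly.

Now let $v=v(f_0)$, $S=S_{f_0}$ and $\Psi_\ell=SI_{f_0}^{-1}e_\ell$. Then
$$S^*\Psi_\ell=e_\ell,\qquad\|\Psi_\ell\|_{L^2(P_{f_0})}^2=v_\ell.$$
Moreover, $\mu\Psi_\ell(\cdot,y)=A(y)e_\ell$, where
$$A(y)=-M_{\mu/q_{f_0}(\cdot,y)}\,U\,M_{p'(y-f_0)}\,I_{f_0}^{-1}\in\mathcal A.$$
The map $A(\cdot)$ is continuous, and square integrable for the finite measure $\rho p\,dy$. Exponentials with dyadic frequencies span a dense subspace of $L^2(\rho p\,dy)$. Given $\eta>0$, we can therefore find finitely many dyadic numbers $t$ and banded operators $A_t$ with
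$$\int\Big\|A(y)-\sum_te^{-ity}A_t\Big\|^2\rho p\,dy\le\eta^2.$$
The functions $\Psi'_\ell=\mu^{-1}\sum_te^{-ity}A_te_\ell$ are bounded uniformly in $\ell$, and $\|\Psi'_\ell-\Psi_\ell\|_{L^2(P_{f_0})}\le C\eta$.

Put $\phi_t=U^*A_te_\ell$ and $c_{t,j}=\overline{\theta_{\ell+j}(\phi_t)}$, the other weights being zero. For large $n$, this choice is admissible for all $\ell$. Integration by parts in $y$ gives
$$S^*\Psi'_\ell=\sum_t\overline{it\,\psi_t^\circ(f_0)}\,\phi_t.$$
Hence $\phi_*=e_\ell-\sum_t\overline{it\,\hat u_t}\,\phi_t$ satisfies $\|\phi_*\|\le C\eta+o(1)$.

Expanding (4.1), we find $\tilde\theta_\ell(c)=\sum_kw_k\overline{\Theta(X_k,Y_k)}$, where
$$\Theta(\cdot,y)=\sum_te^{-ity}D^{-1}A_te_\ell+\psi_*(y)\,(G^*)^{-1}\phi_*.$$
All frequencies here are $\ell(1+o(1))$, and $E(\psi_*(Y)^2\mid X)\le C$. So
$$\|\langle\ell\rangle^{-\delta}\Theta/\mu-\Psi'_\ell\|_{L^2(P_f)}\le C\eta+o(1).$$

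The function $x\mapsto\langle\ell\rangle^{-2\delta}E(|\Theta|^2\mid X=x)$ has a derivative of $L^2$ norm at most $n^{o(1)}$, because the common factor $e_\ell$ cancels in $|\Theta|^2$. Its oscillation on a bin thus tends to zero. Also $P_f\to P_{f_0}$ in total variation. It follows that
$$\frac{nV_\ell(c)}{\langle\ell\rangle^{2\delta}}\le\|\langle\ell\rangle^{-\delta}\Theta/\mu\|_{L^2(P_f)}^2+o(1)\le(\sqrt{v_\ell}+C\eta)^2+o(1).$$
Here $C$ does not depend on $\eta$, which is arbitrary. ∎

### 6.2 Proofs of the main results

**Proof of Theorem 5.1.** Use Propositions 6.2 and 6.3, and draw $\zeta$ from the standard Gaussian measure $\mathcal N$ on $H$. Define $\Xi_j\in H$ by $(\Xi_j,\zeta)=\sum_{k=1}^nt_{j,\zeta}(X_k,Y_k)$.

Fix $\zeta\in\mathcal K$, and put $j=j(\zeta)$, $t=t_{j,\zeta}$ and $z=z_\zeta$. Under $P_{f_0+h_\zeta}^{\otimes n}$, all $Y_k$ lie in $\mathcal Y$ with probability $1-O(1/n)$. Extend $t$ and $z$ by zero outside $\mathbb T\times\mathcal Y$. Proposition 6.3 implies $\int z\,d\mathbb Q_j=O(n^{-2})$. With the Cauchy–Schwarz inequality, it gives the following.

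- The sum $\sum_kz(X_k,Y_k)$ has mean $n\int z(1+t+z)\,d\mathbb Q_j=o(m)$ and variance $o(m)$.
- The sum $\sum_k(t+z)^2(X_k,Y_k)$ has mean $\|\Gamma\zeta\|^2+o(m)$ and variance $o(m)$.
- For every unit vector $a\in H$, $(\Xi_j,a)$ has mean $O(\sqrt m)$ and variance $O(1)$. Hence $E\|\Xi_j\|^2\le Cm$.

Now use $\ln(1+x)=x-(1+o(1))x^2/2$ as $x\to0$. Uniformly on $\mathcal K$, with probability at least $1-C/A^2-o(1)$,
$$\frac{dP_{f_0+h_\zeta}^{\otimes n}}{d\mathbb Q_j^{\otimes n}}\le\exp\Big((\Xi_j,\zeta)-\tfrac12\|\Gamma\zeta\|^2+o(m)\Big),\qquad\|\Xi_j\|\le A\sqrt m.$$

For an estimator $\tilde f$, let $\mathcal D$ be the event $\|\tilde f-f_0^{(d)}-h_\zeta^{(d)}\|^2\le(1-\varepsilon)\operatorname{tr}\Sigma$. Changing measure and summing over all labels, we get
$$P(\mathcal D,\ \zeta\in\mathcal K)\le\frac C{A^2}+o(1)+e^{o(m)}\sum_j\int_{\|\Xi_j\|\le A\sqrt m}\mathcal N_j(\mathcal D)\,d\mathbb Q_j^{\otimes n}, \tag{6.12}$$
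where, for fixed data,
$$\mathcal N_j(d\zeta)=\exp\big((\Xi_j,\zeta)-\|\Gamma\zeta\|^2/2\big)\,\mathcal N(d\zeta).$$
This measure is a multiple of a Gaussian law with covariance $(1+\Gamma^2)^{-1}$ and mean of norm at most $A\sqrt m$. Lemma 6.2, Proposition 6.2(c) and Markov's inequality yield
$$\mathcal N_j(\mathcal D)\le e^{-cm}\mathcal N_j(H)\le2e^{-cm}\mathcal N_j\big(\|\zeta\|\le(A+2)\sqrt m\big).$$
On this ball, Proposition 6.3(a) gives
$$\int e^{(\Xi_j,\zeta)}\,d\mathbb Q_j^{\otimes n}=\Big(\int e^{t_{j,\zeta}}\,d\mathbb Q_j\Big)^n\le\exp\big(\|\Gamma\zeta\|^2/2+o(m)\big).$$
By Fubini's theorem, each integral in (6.12) is at most $e^{-cm+o(m)}$. There are only $e^{o(m)}$ labels.

Let $n\to\infty$ and then $A\to\infty$. We obtain $P(\mathcal D\mid\zeta\in\mathcal K)\to0$, uniformly in $\tilde f$. On $\mathcal K$, $f_0+h_\zeta\in\mathcal W_n(f_0,Q)$. Since $\operatorname{tr}\Sigma\ge(1-C_0\varepsilon)R_n(v(f_0),Q)$ and $\varepsilon$ is arbitrary, the theorem follows. ∎

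**Proof of Theorem 5.2.** We prove the risk bound along every sequence satisfying (6.6), which is enough. Write $\theta_\ell=\theta_\ell(f)$. The loss of $\hat f$ is always bounded by a power of $n$, so we may restrict to overwhelming events.

*Low frequencies.* By Proposition 6.4, every disc of Section 4 contains the corresponding $\theta_\ell$. Thus $|\hat\theta_\ell-\theta_\ell|\le|\check\theta_\ell-\theta_\ell|$. Also, the frequencies $|\ell|\le2L_*$ contribute at most $C(\ln n)^6L_*^\beta/n$ to the loss. This is $o(\varphi_n)$, since $\beta>3$.

*Concentration in a block.* Let $\mathcal B$ be a block whose frequencies satisfy $|\ell|\ge L_*$, so that $|\mathcal B|\ge n^c$. Consider the vectors
$$\tau=s_{\mathcal B}^{-1/2}(\theta_\ell+b_\ell)_{\ell\in\mathcal B},\qquad\nu=s_{\mathcal B}^{-1/2}(\tilde\theta_\ell-\theta_\ell-b_\ell)_{\ell\in\mathcal B},$$
and the numbers
$$\omega=\sum_{\mathcal B}V_\ell/s_{\mathcal B},\qquad\hat\omega=\hat V_{\mathcal B}/s_{\mathcal B},\qquad\omega_0=\sum_{\mathcal B}\sigma_\ell^2/s_{\mathcal B}\asymp1.$$
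Proposition 6.6 gives $\omega\le(1+o(1))\omega_0$.

By (6.11), $E(\nu\mid\mathcal G)=O(n^{-1/20})$. Given $\mathcal G$, the centred part of $\nu$ is a sum of independent vectors of norm at most $n^{-1/2+o(1)}$, with total variance $\omega$.

Its variance in any unit direction $(x_\ell)$ is at most $n^{o(1)}/|\mathcal B|$. Indeed, each frequency occurs in only $n^{o(1)}$ of the $a_{t,\ell}$. So $F=\sum_{\ell\in\mathcal B}\bar x_\ell a_{t,\ell}$ satisfies $\|F\|^2\le n^{o(1)}\max_{\mathcal B}\langle\ell\rangle^{2\delta}$. As $F$ has degree at most $3n^{1/3}$, (6.9) gives $\sum_kw_k^2|F(X_k)|^2\le C\|F\|^2/n$.

Apply Lemma 6.1 with $x=(\ln n)^2$, and integrate its tail bound to compare $(ES)^2$ with $ES^2$. Apply Bernstein's inequality in the $\mathcal G$-measurable direction $\tau$, and use (6.10). With overwhelming probability, in all these blocks,
$$\big||\nu|^2-\omega\big|+|\hat\omega-\omega|\le n^{-c},\qquad|(\nu,\tau)|\le n^{-c}|\tau|.$$

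*Loss in a block.* Put $a=|\tau|^2$. Then $|\tau+\nu|^2-\hat\omega=a+O(n^{-c}(1+\sqrt a))$. We compute the normalized loss $\sum_{\mathcal B}|\check\theta_\ell-\theta_\ell-b_\ell|^2/s_{\mathcal B}$.

If the block is set to zero, then $a\le2/\ln n$ and this loss is $a$. Otherwise $a\ge1/(2\ln n)$, and the loss is
$$|\nu|^2-\frac{2\hat\omega\operatorname{Re}(\tau+\nu,\nu)-\hat\omega^2}{|\tau+\nu|^2}=\frac{a\omega}{a+\omega}+O(n^{-c/2}).$$
In both cases it is at most
$$(1+o(1))\frac{a\omega_0}{a+\omega_0}=(1+o(1))\min_\lambda\big((1-\lambda)^2a+\lambda^2\omega_0\big).$$

*Summation.* Take $\lambda=\max_{\mathcal B}\lambda_\ell$. This is zero in blocks beyond $m$, and exceeds each $\lambda_\ell$ by at most $C/\ln n$ in the others. The weight $\ell^{2d}$ is constant on a block up to a factor $1+o(1)$. Sum over the blocks, and remove the $b_\ell$ by Proposition 6.5 and the triangle inequality. Beyond the last block, $\hat\theta_\ell=\lambda_\ell=0$. We obtain
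$$\|\hat f^{(d)}-f^{(d)}\|^2\le\sum_{|\ell|\ge L_*}(2\pi\ell)^{2d}\big((1-\lambda_\ell)^2|\theta_\ell|^2+\lambda_\ell^2\sigma_\ell^2\big)+o(\varphi_n).$$
Since $N(f_0)<\infty$, (6.6) gives $\sum_{|\ell|\ge L_*}|2\pi\ell|^{2s+2d}|\theta_\ell|^2\le Q+o(1)$. As $1-\lambda_\ell\le|\ell/m|^s$, (3.4) bounds the right side by $R_n(v,Q)+o(\varphi_n)$. ∎

**Proof of Theorem 5.3.** Choose $\alpha<\min(1,s+d-1/2)$. Then $\mathcal W$ is bounded in $C^\alpha$ and compact in $C(\mathbb T)$. Let $R_n^*$ be the last supremum in the statement. Taking $f=0$ shows that $R_n^*\ge c\varphi_n$. It suffices to argue along subsequences.

For the upper bound, let $f_n\in\mathcal W$ nearly maximize the risk of $\hat f$, with $f_n\to f_0$ uniformly. The convergence is also weak in the Sobolev space, so $\limsup N(f_n-f_0)\le Q-N(f_0)$. For every $\eta>0$, the preceding proof bounds the risk by
$$R_n\big(v(f_0),Q-N(f_0)+\eta\big)+o(\varphi_n).$$
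Let $\eta\to0$. Use monotonicity and homogeneity of $R_n$ if $N(f_0)<Q$, and (3.5) if $N(f_0)=Q$. The risk is at most $(1+o(1))R_n^*$.

For the lower bound, let $f_n$ nearly attain $R_n^*$, with $f_n\to f_0$ uniformly. We have $N(f_0)\le\liminf N(f_n)$, and $v(f_n)\to v(f_0)$ uniformly by Proposition 6.1. Hence $Q_0=Q-N(f_0)>0$ and $R_n^*\le(1+o(1))R_n(v(f_0),Q_0)$.

Apply the proof of Theorem 5.1 with a radius $Q'<Q_0$. Its perturbations have frequencies of modulus at least $\varepsilon m$. So $N(f_0+h_\zeta)\le N(f_0)+Q'+o(1)$ on $\mathcal K$, and $f_0+h_\zeta\in\mathcal W$ for large $n$. Let $Q'\uparrow Q_0$. ∎

**Proof of Theorem 5.4.** (i) Apply Proposition 6.2 to $\bar I_{f_0}$, and condition the standard Gaussian $\zeta$ on the symmetric set $\mathcal K$. It is then centred, with covariance at least $1-o(1)$ times the identity.

Given the design, $Y_k=Gf_0(X_k)+Gh_\zeta(X_k)+\epsilon_k$. The $\epsilon_k$ are centred, uncorrelated with each other and with $\zeta$, and have variances at least $(1-o(1))\varsigma_{f_0}(X_k)$. The average risk of a linear estimator depends only on these second moments and increases with them. It is therefore at least $1-o(1)$ times the Gaussian Bayes risk
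$$\operatorname{tr}\big(F(1+\hat I)^{-1}F^*\big),\qquad F\zeta=h_\zeta^{(d)},\qquad(\hat I\zeta,\zeta)=\sum_k\frac{Gh_\zeta(X_k)^2}{\varsigma_{f_0}(X_k)}.$$
By Proposition 6.2(a), $E\hat I=\Gamma^2+o(1)$. Convexity of the matrix inverse and Proposition 6.2(c) give (i).

(ii) The multipliers of $U$ have limits at $\pm\infty$. So $U$ and $U^*$ commute with each $M_{e_j}$ modulo compact operators, and hence with $M_a$ for every continuous $a$. By (6.3), $I_{f_0}-U^*M_{\mu J_{f_0}}U$ is compact. The difference of the inverses is then compact, and its diagonal tends to zero. Thus
$$n\sigma_\ell^2\sim V(f_0)\,a_g^{-2}|2\pi\ell|^{2\delta}\qquad(|\ell|\to\infty).$$
With $\epsilon_n=V(f_0)/(\pi a_g^2n)$, Riemann sums in (3.3) and (3.4) give
$$Q\sim\frac{s\,\epsilon_n(2\pi m)^{2s+\beta}}{(s+\beta)(2s+\beta)},\qquad R_n\sim\frac{s\,\epsilon_n(2\pi m)^\beta}{\beta(s+\beta)}.$$
Eliminating $m$ gives the formula. The case of $\bar v$ follows in the same way from (3.2).

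Next, $1=-\int(y-Gf_0(x))\,p'(y-f_0(x))\,dy$. The Cauchy–Schwarz inequality gives $1\le\varsigma_{f_0}(x)J_{f_0}(x)$, and equality forces $p'(Gf_0(x)-f_0(x))=0$. If $\bar V(f_0)=V(f_0)$ and $p'$ has exactly one zero, then $Gf_0-f_0$ is constant. Since $|\gamma_\ell|<1$ for $\ell\ne0$, $f_0$ is constant.

(iii) Let $p_0$ be the density of $\xi_0$. Then $\int p'^2=\sigma^{-3}\int p_0'^2$. The density $g$ is bounded because $\delta>1$. So (6.2) gives
$$v_\ell(f_0)\le C\sigma^3\sup q_{f_0}\le C\sigma^2\sup_y\int_0^1p_0\Big(\frac{y-f_0(z)}\sigma\Big)dz.$$
The function $p_0$ is bounded and vanishes at infinity. The last supremum is therefore at most $\|p_0\|_\infty$, and it tends to zero with $\sigma$ when the level sets of $f_0$ are null.

Finally, (3.2) gives $\bar v_\ell(f_0)\ge c\,(\|f_0\|^2-\|Gf_0\|^2)$, with $c$ independent of $\sigma$. This is positive for nonconstant $f_0$. ∎
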